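\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE The optimal projection dimension for\\[3pt]
threshold membership in finite sets}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A linear map used to test whether a point $p$ belongs to a finite set
$X\subseteq\R^m$ should keep a non-member far from the image of $X$. We
consider maps which preserve squared lengths on average over all directions,
and which shrink the squared distance from $p$ to $X$ by a factor of at most
$1+\varepsilon$. The map may depend on $p$ and $X$. For sets of at most $n$
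points, where $n\ge 2m$ and $0<\varepsilon\le1$, we show that the least target
dimension is, in the worst case and up to universal constants,
\[
\min\big\{m,\ \sqrt n,\ \varepsilon^{-2}h(\varepsilon^2n/m)\big\},
\]
where $h(\rho)=\rho^{2/3}$ for $\rho\le1$ and $h(\rho)=1+\log\rho$ for
$\rho\ge1$. In particular, when $n=2m$ and $m$ is large in terms of
$\varepsilon$, the answer has order $\varepsilon^{-2/3}$, whereas a random
projection needs order $\varepsilon^{-2}\log m$ dimensions.
\end{abstract}

\section{Introduction}

Dimension reduction replaces a problem about vectors of $\R^m$ by a problem
about their images in $\R^k$, with $k$ much smaller than $m$. The map is usually
chosen at random. By the Johnson-Lindenstrauss lemma \cite{JL,DG}, a suitably
scaled Gaussian matrix with $k=O(\varepsilon^{-2}\log n)$ rows is likely to
change the lengths of $n$ given vectors by a factor of at most $1+\varepsilon$.

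Vu, Poirion and Liberti \cite{VPL} applied such matrices to the Euclidean set
membership problem, which asks whether a point $p$ lies in a set $X$. A linear
map $T$ sends members to members, so only lower bounds on lengths matter here.
Since rounding makes nearby points indistinguishable, they require
$\dist(T(p),T(X))$ to exceed a threshold when $p\notin X$. In this paper we ask
how far their bound for finite sets could be improved by any choice of matrix.

A threshold is meaningful only in relation to the size of $T$. We measure this
size by $\|T\|_F^2/m$, where $\|\cdot\|_F$ is the Frobenius norm. This is the
mean of $\|Tu\|^2$ over the unit sphere, and hence the factor by which $T$
amplifies the mean square of an isotropic error in the data. For a standard
Gaussian matrix it is about $k$. We arrive at the following problem.
\begin{quote}
{\sc Threshold Projection Problem}. Given a finite set $X\subseteq\R^m$, a point
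$p$ at distance $d>0$ from $X$, and $\varepsilon>0$, find a nonzero matrix $T$
with as few rows as possible such that
\begin{equation}\label{eq:sep}
\dist(T(p),T(X))^2\ \ge\ \frac{d^2}{1+\varepsilon}\cdot\frac{\|T\|_F^2}{m}.
\end{equation}
\end{quote}
We call a nonzero matrix satisfying \eqref{eq:sep} {\it
$\varepsilon$-separating}. If $p=0$ and $X$ is the standard basis, no matrix
achieves $\varepsilon<0$. Thus $\varepsilon$ measures the loss against the best
threshold that can be guaranteed in any dimension. Let $K(n,m,\varepsilon)$ be
the least $k$ such that every instance in $\R^m$ with $|X|\le n$ has an
$\varepsilon$-separating matrix with $k$ rows.

Throughout, logarithms are natural, $c,C,c_1,C_0,\ldots$ are positive universal
constants, and $M\succeq0$ means that $M$ is symmetric positive semidefinite.

\subsection{Previous results}

The starting point is the following bound.

\begin{prop}[{\cite[Prop.~2.3]{VPL}}]\label{p:vpl}
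Let $X$ be finite, $d=\dist(p,X)$, $0<\tau<d$ and $0<\delta<1$. If $T$ has
independent $\mathcal N(0,1)$ entries and
$k\ge\max\{3,\log(|X|/\delta)/\log(d/\tau)\}$ rows, then
$\dist(T(p),T(X))>\tau$ with probability greater than $1-\delta$.
\end{prop}

Its proof is a union bound. With the full chi-squared tail estimates, the same
proof reaches the threshold in \eqref{eq:sep} and gives
$K(n,m,\varepsilon)=O(\varepsilon^{-2}\log n)$ for $\varepsilon\le1$.

Writing $M=T^\top T$ turns the problem into one of rank reduction for a
semidefinite program. Gaussian rounding for such programs was studied in
\cite{LSTZ,SYZ}. There is also a classical bound with no loss at all.

\begin{prop}[Barvinok \cite{Bar}, Pataki \cite{Pat}]\label{p:bp}
If a system of $N$ linear equations has a solution $M\succeq0$, then it has such
a solution whose rank $r$ satisfies $r(r+1)/2\le N$.
\end{prop}

Jain recently proved the Larsen-Nelson conjecture on the optimal dimension in
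the Johnson-Lindenstrauss lemma, by iterating the following result.

\begin{thm}[{Jain \cite[Thm.~1.2]{Jain}}]
For any unit vectors $x_1,\ldots,x_n\in\R^{2r}$ there is $M\succeq0$ of rank at
most $r$ with $|x_i^\top Mx_i-1|\le C\sqrt{\log(2+n/r^2)/r}$ for all $i$.
\end{thm}

If the standard basis is added to the vectors in order to control the trace,
this iteration gives
$K(n,m,\varepsilon)=O(\varepsilon^{-2}\log(2+\varepsilon^4n))$ for $n\ge m$ and
$\varepsilon\le1$. None of these bounds improves as $m$ grows. The lower bounds
for the Johnson-Lindenstrauss lemma \cite{LN,AK} concern maps which must also
avoid expanding the given vectors, and they do not determine $K$.

Finally, we shall need the complex plank theorem.

\begin{thm}[Ball \cite{Ball}; see also \cite{OM}]\label{t:ball}
Let $x_1,\ldots,x_n$ be unit vectors in $\mathbb C^m$, and let $t_i\ge0$ satisfy
$\sum_it_i^2=1$. Then there is a unit vector $z\in\mathbb C^m$ with
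$|\langle x_i,z\rangle|\ge t_i$ for all $i$.
\end{thm}

\subsection{New results}

Our main result determines $K$ up to a universal factor when $n\ge2m$ and
$\varepsilon\le1$. Put
\[
\Psi(n,m,\varepsilon)=
\begin{cases}
\Big(\dfrac{n}{\varepsilon m}\Big)^{2/3}&\text{if } n\le m/\varepsilon^2,\\[10pt]
\dfrac{1}{\varepsilon^{2}}\Big(1+\log\dfrac{\varepsilon^2n}{m}\Big)
&\text{if } n\ge m/\varepsilon^2.
\end{cases}
\]

\begin{thm}\label{t:main}
For all integers $m\ge1$ and $n\ge2m$, and all $0<\varepsilon\le1$,
\[
c\min\{m,\sqrt n,\Psi(n,m,\varepsilon)\}\ \le\ K(n,m,\varepsilon)\ \le\
C\min\{m,\sqrt n,\Psi(n,m,\varepsilon)\}.
\]
\end{thm}

Apart from the caps $m$ and $\sqrt n$, the dimension therefore depends only on
$\varepsilon$ and on the number $n/m$ of points per coordinate. Below
$\varepsilon^{-2}$ points per coordinate, the familiar rate $\varepsilon^{-2}$
is no longer correct. For example, $K(2m,m,\varepsilon)$ has order
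$\varepsilon^{-2/3}$ for all $m\ge\varepsilon^{-4/3}$, while the bounds recalled
above tend to infinity with $m$. The exponent $2/3$ comes from a statement about
rank reduction (Thm.~\ref{t:add}): for $k\ge2$ and any $n$ unit vectors in
$\R^m$, there is a $k\times m$ matrix $T$ which shortens none of them and
satisfies
\[
\|T\|_F^2\le m+Cn/k^{3/2}.
\]
The power $k^{3/2}$ is best possible.

The lower bound is proved in Sect.~\ref{s:lower}. As in the work of Larsen and
Nelson on linear maps \cite{LN}, the examples combine basis vectors with random
vectors. We concentrate the random vectors in small orthogonal blocks, which may
occupy only a small fraction of the coordinates.

The larger part of the work, in Sect.~\ref{s:upper}, is to show that these
examples are extremal. We minimize over a matrix of low rank together with a
remainder of arbitrary rank, for which we charge a higher price. The remainder
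is then treated in the same way, with fewer rows at each step. The upper bounds
are existence results: the matrix depends on the instance, it need not have
orthogonal rows, and we make no claim about the time needed to find it.

Both sections use the following reformulation. We have
$K(n,m,\varepsilon)\le k$ if and only if, for all unit vectors
$x_1,\ldots,x_n\in\R^m$, there is $M\succeq0$ with
\begin{equation}\label{eq:M}
\rank M\le k,\qquad \tr M\le(1+\varepsilon)m,\qquad
x_i^\top Mx_i\ge1\quad(i\le n).
\end{equation}
Indeed, if $T$ is $\varepsilon$-separating for $p=0$ and
$X=\{x_1,\ldots,x_n\}$, take $M=(1+\varepsilon)m\,T^\top T/\|T\|_F^2$.
Conversely, apply \eqref{eq:M} to the vectors $(x-p)/\|x-p\|$ with $x\in X$, and
factor $M=T^\top T$.

\section{Sets which require many dimensions}\label{s:lower}

In this section we construct sets for which \eqref{eq:M} has no solution. We
begin with a standard fourth moment estimate.

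\begin{lem}\label{l:four}
Let $g_1,\ldots,g_l$ be independent $\mathcal N(0,1)$ variables, and let
$\xi=\sum_ja_j(g_j^2-1)$, where the real numbers $a_j$ are not all zero. Then
$\Prob(\xi<0)$ and $\Prob(\xi>0)$ are both at least $1/60$.
\end{lem}

\begin{proof}
Normalize so that $\E\xi^2=1$. The second and fourth moments of $g_j^2-1$ are
$2$ and $60$, so $\E\xi^4\le15$. H\"older's inequality gives
$\E|\xi|\ge15^{-1/2}$. Since $\E\xi=0$, we have
$\frac12\E|\xi|=\E(|\xi|\mathbf 1_{\xi<0})\le\Prob(\xi<0)^{1/2}$. The same
argument applies to $-\xi$.
\end{proof}

\begin{lem}\label{l:small}
Let $m\ge2k\ge2$ and $\eta>0$. Let $M\succeq0$ be an $m\times m$ matrix with
$\rank M\le k$ and $\tr M\le(1+\eta)m$. If $x$ is uniform on $\mathbb S^{m-1}$,
then
\[
\Prob(x^\top Mx<1)\ge c_1e^{-60\eta^2k},\qquad\text{where } c_1=2^{-60}/3600.
\]
\end{lem}

\begin{proof}
We may assume that $M$ is diagonal, with entries
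$\lambda_1,\ldots,\lambda_k,0,\ldots,0$. Put $\bar\lambda=\tr M/k$. Write
$x=g/\|g\|$, where $g=(g',g'')\in\R^k\times\R^{m-k}$ is standard Gaussian, and
let $u=g'/\|g'\|$. The events
\[
\mathcal E_1:\ \sum_{j\le k}\lambda_ju_j^2\le\bar\lambda,\qquad
\mathcal E_2:\ \|g''\|^2\ge m-k,\qquad
\mathcal E_3:\ \|g'\|^2<\frac{k}{1+2\eta}
\]
are independent. When all three occur,
\[
\frac{\|g'\|^2}{\|g\|^2}<\frac{k}{m+2\eta(m-k)}\le\frac{k}{(1+\eta)m},
\]
and hence $x^\top Mx<1$. The first event says that
$\sum_{j\le k}(\lambda_j-\bar\lambda)(g_j^2-1)\le0$. By Lemma \ref{l:four}, both
$\mathcal E_1$ and $\mathcal E_2$ have probability at least $1/60$.

For the third event, let $\nu$ be the law $\mathcal N(0,(1+2\eta)^{-1}I_k)$.
Lemma \ref{l:four} gives $\nu(\mathcal E_3)\ge1/60$. The relative entropy of
$\nu$ with respect to the standard Gaussian law is
\[
H=\frac k2\Big(\log(1+2\eta)-\frac{2\eta}{1+2\eta}\Big)\le\eta^2k.
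\]
Passing to the indicator of $\mathcal E_3$ does not increase relative entropy,
so $H\ge\nu(\mathcal E_3)\log(1/\Prob(\mathcal E_3))-\log2$. It follows that
$\Prob(\mathcal E_3)\ge2^{-60}e^{-60\eta^2k}$.
\end{proof}

Note that this lemma already limits what any random projection can do, by an
averaging argument like that of \cite{KMN}. Suppose that $m\ge2k$, and that a
random $k\times m$ matrix, whose law does not depend on the instance, is
$\varepsilon$-separating with probability at least $1/2$ for each instance with
$|X|\le n$. Take $p=0$ and let $X$ consist of $n$ independent uniform unit
vectors. Then $1/2\le\exp(-nc_1e^{-60\varepsilon^2k})$, so
$k\ge\log(c_1n)/(60\varepsilon^2)$.

To defeat all matrices with a single set, we use the net theorem for half-spaces
\cite{HW,BEHW}. It states that for every Borel probability measure on $\R^D$ and
every $0<q\le1/2$, some set of at most $C(D/q)\log(1/q)$ points of the support
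meets every open half-space of measure at least $q$.

\begin{prop}\label{p:block}
For every $k\ge1$ and $\eta>0$ there is a set $S\subseteq\mathbb S^{2k-1}$ with
$|S|\le C_1k^2e^{61\eta^2k}$ and the following property. If $M\succeq0$ has rank
at most $k$ and $x^\top Mx\ge1$ for all $x\in S$, then $\tr M>2k(1+\eta)$.
\end{prop}

\begin{proof}
Apply the net theorem to the law of $xx^\top$, with $x$ uniform on
$\mathbb S^{2k-1}$, $D=k(2k+1)$ and $q=c_1e^{-60\eta^2k}$. Since
$\log(1/q)\le Ce^{\eta^2k}$, we obtain a net $\{xx^\top\,|\,x\in S\}$ of the
required size. Suppose that $M\succeq0$ is nonzero, $\rank M\le k$ and
$\tr M\le2k(1+\eta)$. By Lemma \ref{l:small} the half-space
$\{Z\,|\,\tr(MZ)<1\}$ has measure at least $q$. So some $x\in S$ has
$x^\top Mx<1$.
\end{proof}

We can now prove the lower bound in Thm.~\ref{t:main}.

\begin{thm}\label{t:lower}
There is a universal $c>0$ such that, if $n\ge2m$, $0<\varepsilon\le1$ and
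$1\le k\le c\min\{m,\sqrt n,\Psi(n,m,\varepsilon)\}$, then
$K(n,m,\varepsilon)>k$.
\end{thm}

\begin{proof}
Let $S$ be given by Prop.~\ref{p:block}, and let $B$ be an integer with
$2kB\le m$. The values of $\eta$ and $B$ are chosen below. Place a copy of $S$
in each of $B$ disjoint blocks of $2k$ coordinates, and add the standard basis
vectors of the other $m-2kB$ coordinates. The resulting set $X$ has at most $n$
points provided that $B|S|\le n/2$.

Let $M\succeq0$ have rank at most $k$ and satisfy $x^\top Mx\ge1$ on $X$. Its
diagonal blocks also have rank at most $k$, so
\begin{equation}\label{eq:excess}
\tr M>2kB(1+\eta)+(m-2kB)=m+2kB\eta .
\end{equation}
It remains to arrange that $B|S|\le n/2$ and $2kB\eta\ge\varepsilon m$. Put
$\rho=\varepsilon^2n/m$.

Suppose first that $\rho\le1$. Take $\eta=k^{-1/2}$, so that $|S|\le C_2k^2$
with $C_2\ge1$. Let $B$ be the integer part of $\min\{m/(2k),\,n/(2C_2k^2)\}$.
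This minimum is at least $1$ when $c$ is small. Hence $B|S|\le n/2$ and
\begin{equation}\label{eq:sparse}
2kB\eta\ge\min\Big\{\frac{m}{2\sqrt k},\ \frac{n}{2C_2k^{3/2}}\Big\}.
\end{equation}
The assumption $k\le c\Psi$ gives both $k\le c/\varepsilon^2$ and
$k^{3/2}\le c^{3/2}n/(\varepsilon m)$. So the right-hand side is at least
$\varepsilon m$ when $c$ is small.

Suppose now that $\rho>1$. Take $\eta=2\varepsilon$ and
$B=\lfloor m/(2k)\rfloor\ge m/(4k)$, so that $2kB\eta\ge\varepsilon m$. Since
$\varepsilon^2k\le c\log(e\rho)$, for $c\le1/488$ we have
\[
B|S|\le\frac{C_1}{2}\,mk\,e^{244\varepsilon^2k}
\le\frac{C_1c}{2}\cdot\frac{m}{\varepsilon^2}\log(e\rho)\sqrt{e\rho}
\le\frac{C_1ce}{2}\,n .
\]
This is at most $n/2$ when $c$ is small.
\end{proof}

\section{Arbitrary finite sets}\label{s:upper}

In this section we fix arbitrary unit vectors $x_1,\ldots,x_n\in\R^m$. We say
that $Y\succeq0$ {\it covers} a vector $b\in[0,1]^n$ if $x_i^\top Yx_i\ge b_i$
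for all $i$. The identity matrix covers $\mathbf 1=(1,\ldots,1)$, and we want to
lower its rank while adding little to its trace. We write $t_+=\max\{t,0\}$.

The first lemma lowers the rank at the cost of a factor of two and an additive
term.

\begin{lem}\label{l:base}
Every $b\in[0,1]^n$ is covered by a matrix of rank at most $2$ and trace
$\sum_ib_i$. Moreover, if $Y$ covers $b$ and $l\ge1$ is an integer, then $b$ is
covered by a matrix $M$ with
\[
\rank M\le l+2,\qquad\tr M\le2\tr Y+ne^{-l/16}.
\]
\end{lem}

\begin{proof}
By Thm.~\ref{t:ball} and scaling, there is $z\in\mathbb C^m$ with
$\|z\|^2=\sum_ib_i$ and $|\langle x_i,z\rangle|^2\ge b_i$ for all $i$. If $u,v$
are its real and imaginary parts, then $uu^\top+vv^\top$ proves the first claim.

For the second, let $G$ be a standard Gaussian $l\times m$ matrix and put
$M'=\frac2lY^{1/2}G^\top GY^{1/2}$. The deficit $b_i'=(b_i-x_i^\top M'x_i)_+$ is
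at most $1$, and it vanishes unless a $\chi^2_l$ variable is smaller than $l/2$.
By the Chernoff bound, this has probability at most
$(\sqrt e/2)^{l/2}\le e^{-l/16}$. Thus
$\E(\tr M'+\sum_ib_i')\le2\tr Y+ne^{-l/16}$. Fix an outcome which does not
exceed the mean, and add to $M'$ the matrix given by the first claim for $b'$.
\end{proof}

To reduce the factor of two, we split a covering matrix into a part $T^\top T$
of low rank and a remainder $Y$. For $\eta,\gamma>0$, the {\it price} of the
remainder is
\[
P_{\eta,\gamma}(Y)=(1+\eta)\tr Y+\gamma\tr Y^2 .
\]
Let $\varphi_1,\ldots,\varphi_n$ be nonnegative, nonincreasing, convex functions
of class $C^2$ on an open interval containing $[0,\infty)$. For
$T\in\R^{k\times m}$ and $Y\succeq0$, define
\[
F(T,Y)=\|T\|_F^2+P_{\eta,\gamma}(Y)+\sum_i\varphi_i(s_i),\qquad
s_i=\|Tx_i\|^2+x_i^\top Yx_i .
\]
This function is continuous and at least $\|T\|_F^2+\tr Y$, so it attains its
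minimum.

The next lemma records what the optimality conditions say about the minimum. The
study of such conditions for factored semidefinite programs goes back to Burer
and Monteiro \cite{BM}. Part (ii) combines a dimension count, as in \cite{BVB},
with an average of the Hessian, as in \cite{MMMO}. The idea of moving
orthogonally to the few worst constraints comes from discrepancy theory
\cite{LM}.

\begin{lem}\label{l:min}
Let $(T,Y)$ minimize $F$. Put $w_i=-\varphi_i'(s_i)$ and
$W=\sum_iw_ix_ix_i^\top$. Let $\theta\ge0$, and let $r$ be the number of
eigenvalues of $W$ larger than $1+\theta$, counted with multiplicity.
\begin{enumerate}
\item[(i)] There are orthonormal vectors $v_1,\ldots,v_r$ such that, for every
$Z\succeq0$,
\[
F(T,Y)\le(1+\theta)\tr Z+\sum_{j\le r}(\eta\zeta_j+\gamma\zeta_j^2)+\sum_it_i,
\]
where $\zeta_j=v_j^\top Zv_j$ and
$t_i=\varphi_i(s_i)+\varphi_i'(s_i)(x_i^\top Zx_i-s_i)$.
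\item[(ii)] Let $A\subseteq\{1,\ldots,n\}$ and
$0\le\alpha\le\frac{\theta k}{4(1+\theta)}$. If
$s_i\varphi_i''(s_i)\le\alpha w_i$ for all $i\notin A$, then $kr\le2|A|$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The gradient in $T$ vanishes, so $TW=T$ and
$\sum_iw_i\|Tx_i\|^2=\|T\|_F^2$. The gradient in $Y$ is
$\Gamma=(1+\eta)I+2\gamma Y-W$. Optimality over the semidefinite cone gives
$\Gamma\succeq0$ and $\Gamma Y=0$. Hence $WY=(1+\eta)Y+2\gamma Y^2$. This matrix
is symmetric, so $W$ and $Y$ commute. Taking its trace, we find
\[
\sum_iw_is_i=\|T\|_F^2+P_{\eta,\gamma}(Y)+\gamma\tr Y^2,
\]
and therefore
\[
F(T,Y)=\sum_i\big(\varphi_i(s_i)+w_is_i\big)-\gamma\tr Y^2
=\sum_it_i+\tr(WZ)-\gamma\tr Y^2 .
\]
Let $v_1,\ldots,v_m$ be a common orthonormal eigenbasis of $W$ and $Y$, with
eigenvalues $\omega_1\ge\cdots\ge\omega_m$ and $y_1,\ldots,y_m$. Put
$\zeta_j=v_j^\top Zv_j\ge0$ for all $j\le m$. Then
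\[
\tr(WZ)-\gamma\tr Y^2=\sum_j(\omega_j\zeta_j-\gamma y_j^2).
\]
For $j>r$ the summand is at most $(1+\theta)\zeta_j$. For $j\le r$ we use
$\omega_j\le1+\eta+2\gamma y_j$, which follows from $\Gamma\succeq0$. The
summand is then at most
\[
(1+\eta)\zeta_j+\gamma(2y_j\zeta_j-y_j^2)\le\zeta_j+\eta\zeta_j+\gamma\zeta_j^2.
\]
Summing over $j$ proves (i).

(ii) We may assume that $r\ge1$. Put $\mu=1-1/\omega_r$, so that
$\mu>\theta/(1+\theta)\ge0$. For every $U\in\R^{k\times m}$, the second
derivative of $t\mapsto F(T+tU,Y)$ at $0$ is nonnegative. This reads
\begin{equation}\label{eq:second}
\tr(UWU^\top)-\|U\|_F^2\le2\sum_i\varphi_i''(s_i)\langle Tx_i,Ux_i\rangle^2 .
\end{equation}
Let $\mathcal U$ be the space of $k\times m$ matrices whose rows lie in the span
of $v_1,\ldots,v_r$. Give it the Euclidean norm $\|U\|_W^2=\tr(UWU^\top)$. An
orthonormal basis consists of the $kr$ matrices $\omega_j^{-1/2}e_lv_j^\top$,
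with $l\le k$ and $j\le r$. On $\mathcal U$, consider the positive semidefinite
quadratic form
\[
Q(U)=2\sum_{i\notin A}\varphi_i''(s_i)\langle Tx_i,Ux_i\rangle^2 .
\]
Since $\|Tx_i\|^2\le s_i$ and all the $w_i$ are nonnegative, its trace is
\[
2\sum_{i\notin A}\varphi_i''(s_i)\|Tx_i\|^2
\sum_{j\le r}\frac{\langle v_j,x_i\rangle^2}{\omega_j}
\le2\alpha\sum_{j\le r}\frac{v_j^\top Wv_j}{\omega_j}=2\alpha r .
\]
The equations $\langle Tx_i,Ux_i\rangle=0$, $i\in A$, define a subspace of
$\mathcal U$ of dimension at least $kr-|A|$. On this subspace,
\eqref{eq:second} gives $Q(U)\ge\|U\|_W^2-\|U\|_F^2\ge\mu\|U\|_W^2$.
Consequently
\[
\mu(kr-|A|)\le2\alpha r\le\mu kr/2,
\]
and (ii) follows because $\mu>0$.
\end{proof}

We apply this lemma with two choices of the functions $\varphi_i$.

\begin{lem}\label{l:split}
Let $\eta,\gamma>0$ and let $k\ge1$ be an integer.
\begin{enumerate}
\item[(a)] There are $M,Y\succeq0$ with $\rank M\le k$ such that $M+Y$ covers
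$\mathbf 1$ and
\[
\tr M+P_{\eta,\gamma}(Y)\le m+2(\eta+\gamma)n/k .
\]
\item[(b)] Suppose that $Y_0$ covers $b$, and that $0<\theta\le1$ satisfies
$\theta^2k\ge64$. Then there are $M,Y\succeq0$ with $\rank M\le k$ such that
$M+Y$ covers $b$ and
\[
\tr M+P_{\eta,\gamma}(Y)\le P_{3\theta,8\gamma}(Y_0)
+\frac{\eta^2n}{2\gamma k}\,e^{-\theta^2k/48}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
In both parts $\varphi_i(s)$ will be at least $N(b_i-s)_+^3$, where
$b=\mathbf 1$ in (a). We will show that, for every $N>0$, the minimum of $F$ is
at most the claimed right-hand side. This is enough: as $N\to\infty$ the
minimizers stay bounded and $(b_i-s_i)_+\to0$, so any limit point $(T,Y)$ gives
the result with $M=T^\top T$.

(a) Take $\varphi_i(s)=N(1-s)_+^3$. Apply Lemma \ref{l:min} with
$\theta=\alpha=0$, $A=\{1,\ldots,n\}$ and $Z=I$. We get $r\le2n/k$ and
$\zeta_j=1$. By convexity $t_i\le\varphi_i(1)=0$, and the bound follows.

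(b) Discard the indices with $b_i=0$. Put $a=\theta k/16\ge4$,
$\kappa=\eta^2/(2\gamma k)$ and
\[
\psi_i(s)=\kappa\Big(\frac{2b_i}{s+b_i}\Big)^a,\qquad
\varphi_i(s)=\psi_i(s)+N(b_i-s)_+^3 .
\]
At a minimizer, let $A=\{i\,|\,s_i<b_i\}$. For $i\notin A$ we have
$\varphi_i''(s_i)=(a+1)w_i/(s_i+b_i)$. Since $a+1\le\theta k/8$,
Lemma \ref{l:min}(ii) applies with $\alpha=a+1$ and gives $|A|\ge kr/2$.

Now use Lemma \ref{l:min}(i) with $Z=(1+\theta)Y_0$, and write
$z_i=x_i^\top Zx_i\ge(1+\theta)b_i$. For every $i$, convexity and the inequality
$\log(1+\theta/2)\ge\theta/3$ give
\[
t_i\le\varphi_i(z_i)\le\kappa(1+\theta/2)^{-a}\le\kappa e^{-\theta^2k/48}.
\]
For $i\in A$ there is a better bound. The cubic term is convex and vanishes at
$z_i$, so its contribution to $t_i$ is at most $0$. Also
$z_i-s_i\ge\theta b_i$, $s_i+b_i\le2b_i$, $\psi_i(s_i)\ge\kappa$ and
$a\theta\ge4$. Hence
\[
t_i\le\psi_i(s_i)\Big(1-a\,\frac{z_i-s_i}{s_i+b_i}\Big)
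\le\psi_i(s_i)\Big(1-\frac{a\theta}2\Big)\le-\kappa .
\]
Since $\kappa|A|\ge r\eta^2/(4\gamma)$, we obtain
\[
F(T,Y)\le(1+\theta)^2\tr Y_0
+\sum_{j\le r}\Big(\eta\zeta_j+\gamma\zeta_j^2-\frac{\eta^2}{4\gamma}\Big)
+n\kappa e^{-\theta^2k/48}.
\]
As $\eta\zeta\le\gamma\zeta^2+\eta^2/(4\gamma)$, the middle sum is at most
$2\gamma\sum_{j\le r}\zeta_j^2\le2\gamma\tr Z^2\le8\gamma\tr Y_0^2$. Finally,
$(1+\theta)^2\le1+3\theta$.
\end{proof}

Part (b) allows us to double the parameter $\eta$ in the price. We repeat this
until $\eta=1$, when the price pays for Lemma \ref{l:base}. As in the iteration
of \cite{Jain}, the losses of the successive steps are summable.

\begin{prop}\label{p:round}
Let $0<\eta\le1$ and $L\ge1$. If $Y$ covers $b\in[0,1]^n$, then $b$ is covered
by a matrix $M$ with
\[
\rank M\le C_0L/\eta^2,\qquad\tr M\le P_{\eta,\eta}(Y)+\eta^3e^{-L}n .
\]
\end{prop}

\begin{proof}
After decreasing $\eta$ by a factor of less than two, we may assume that
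$\eta=2^{-J}$ for an integer $J\ge0$. For $0\le j\le J$, put
\[
\eta_j=2^j\eta,\qquad\gamma_j=8^{-j}\eta,\qquad
k_j=\big\lceil576(L+6j)/\eta_j^2\big\rceil .
\]
Start with $Y_0=Y$ and $b^0=b$. Suppose that $j<J$ and that $Y_j$ covers $b^j$.
Apply Lemma \ref{l:split}(b) to $Y_j$ and $b^j$, with parameters
$\eta_{j+1},\gamma_{j+1},k_j$ and $\theta=\eta_j/3$. This is allowed because
$\theta^2k_j\ge64(L+6j)$. Call the resulting matrices $M_j$ and $Y_{j+1}$. Then
$Y_{j+1}$ covers the vector $b^{j+1}\in[0,1]^n$ with entries
$(b_i^j-x_i^\top M_jx_i)_+$. Moreover,
\[
\frac{\eta_{j+1}^2}{2\gamma_{j+1}k_j}\,e^{-\theta^2k_j/48}
\le\frac{128^j\eta^3}{36}\,e^{-L-6j}\le\frac{\eta^3e^{-L}}{36\cdot3^j},
\]
so that
\begin{equation}\label{eq:step}
\tr M_j+P_{\eta_{j+1},\gamma_{j+1}}(Y_{j+1})
\le P_{\eta_j,\gamma_j}(Y_j)+\frac{\eta^3e^{-L}n}{36\cdot3^j}.
\end{equation}
At the end, apply Lemma \ref{l:base} to $Y_J$ and $b^J$ with
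$l=\lceil16(L+3J+1)\rceil$. Since $\eta_J=1$, it gives a matrix $M_J$ of rank at
most $l+2$ which covers $b^J$ and satisfies
\begin{equation}\label{eq:last}
\tr M_J\le P_{\eta_J,\gamma_J}(Y_J)+\tfrac12\eta^3e^{-L}n .
\end{equation}
The matrix $M=M_0+\cdots+M_J$ covers $b$. Adding \eqref{eq:last} to the
inequalities \eqref{eq:step} gives the bound on its trace. Its rank is at most
\[
\frac{576}{\eta^2}\sum_{j\ge0}\frac{L+6j}{4^j}+J+l+2\le\frac{C_0L}{\eta^2},
\]
because $J\le4^J=\eta^{-2}$.
\end{proof}

Applied to $Y=I$, this proposition gives a bound which loses $2\eta$ in each of
the $m$ coordinates. When $n/m$ is small, we avoid this loss by first applying
Lemma \ref{l:split}(a).

\begin{thm}\label{t:add}
For every $k\ge2$ and all unit vectors $x_1,\ldots,x_n\in\R^m$, there is
$T\in\R^{k\times m}$ with $\|Tx_i\|\ge1$ for all $i$ and
\[
\|T\|_F^2\le m+Cn/k^{3/2}.
\]
Conversely, if $\max\{2m,2C_2k^2\}\le n\le km$, there are $n$ unit vectors in
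$\R^m$ such that every $T\in\R^{k\times m}$ with $\|Tx_i\|\ge1$ for all $i$
satisfies $\|T\|_F^2\ge m+cn/k^{3/2}$.
\end{thm}

\begin{proof}
If $k<C_0+1$, the first claim of Lemma \ref{l:base} gives $\|T\|_F^2=n$, which
is enough. Otherwise let $l=\lfloor k/(C_0+1)\rfloor$ and $\eta=l^{-1/2}$.
Lemma \ref{l:split}(a), with $\gamma=\eta$ and rank $l$, gives $M$ and $Y$ such
that $M+Y$ covers $\mathbf 1$ and
\[
\tr M+P_{\eta,\eta}(Y)\le m+4n/l^{3/2}.
\]
Apply Prop.~\ref{p:round} with $L=1$ to $Y$ and $b_i=(1-x_i^\top Mx_i)_+$. It
gives $M'$ of rank at most $C_0l$ with $\tr M'\le P_{\eta,\eta}(Y)+n/l^{3/2}$.
Thus $M+M'$ covers $\mathbf 1$, has rank at most $k$, and has trace at most
$m+5n/l^{3/2}$. Factor it as $T^\top T$, and note that $l\ge k/(2C_0+2)$.

For the converse, use the first construction in the proof of
Thm.~\ref{t:lower}. The assumptions give $m\ge2k$, $B\ge1$ and
$m/\sqrt k\ge n/k^{3/2}$. The claim follows from \eqref{eq:excess} and
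\eqref{eq:sparse}.
\end{proof}

Our last result is the upper bound in Thm.~\ref{t:main}. Together with
Thm.~\ref{t:lower} and the trivial bound $K\ge1$, it completes the proof of that
theorem.

\begin{thm}
If $n\ge2m$ and $0<\varepsilon\le1$, then
\[
K(n,m,\varepsilon)\le C\min\{m,\sqrt n,\Psi(n,m,\varepsilon)\}.
\]
\end{thm}

\begin{proof}
We check \eqref{eq:M}. The identity matrix shows that $K\le m$. It also solves
the $n+1$ equations $\tr M=m$ and $x_i^\top Mx_i=1$, so Prop.~\ref{p:bp} gives
$K\le\sqrt{2(n+1)}\le2\sqrt n$.

Suppose that $n\le m/\varepsilon^2$. By Thm.~\ref{t:add}, it suffices that
$k\ge2$ and $Cn/k^{3/2}\le\varepsilon m$. Since $n/(\varepsilon m)\ge2$, this
holds for some $k=O((n/(\varepsilon m))^{2/3})$.

Suppose instead that $\rho=\varepsilon^2n/m\ge1$. Apply Prop.~\ref{p:round} with
$Y=I$, $b=\mathbf 1$, $\eta=\varepsilon/3$ and $L=1+\log\rho$. We obtain a
matrix of rank at most $9C_0\Psi(n,m,\varepsilon)$ which covers $\mathbf 1$ and
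has trace at most
\[
m+\frac{2\varepsilon m}{3}+\frac{\varepsilon^3n}{27e\rho}
=m+\Big(\frac23+\frac1{27e}\Big)\varepsilon m\le(1+\varepsilon)m .\qedhere
\]
\end{proof}

\end{document}
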